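# On the Trainability of Self-Attention Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer routes information through self-attention matrices, and in trained models these matrices tend to be sparse. Likhosherstov, Choromanski and Weller showed that one fixed module of dimension $d=O(k^2\log L)$, given a suitable input, approximates any $L\times L$ pattern with $k$ comparable nonzero entries per row and column. It is now known that $d=2k$ suffices, so the logarithm is not a limit on expressive power. Suitable inputs, however, are found by optimization. We therefore ask: **how large must $d$ be before every local minimum of the training loss reproduces the pattern?** For cross-entropy with weight decay and doubly stochastic patterns, we prove that **the answer is $\Theta(k\log L)$** once $k$ and $L$ are large. Our main result is the lower bound. For every $d\le ck\log L$ we construct a pattern that has, for every strength of weight decay including zero, a local minimum at which almost all attention is misplaced. The construction uses Hadamard matrices and a spectral rounding theorem proved by interlacing polynomials. Conversely, for $d\ge Ck\log L$ and suitable weight decay, every second-order critical point approximates the pattern.

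## 1 Introduction

Transformers [15] use the same attention mechanism on many kinds of data, usually with a head dimension $d$ far below the sequence length $L$. The matrix of attention logits then has low rank, and it is natural to ask what this costs.

Likhosherstov, Choromanski and Weller [7] studied the question for patterns with at most $k$ nonzero entries in each row and column. They fixed the weights of the module, let its input depend on the pattern, and showed by random projections that $d=O(\log L)$ is enough when the other parameters are fixed. They also asked whether the dimension needed in practice follows this logarithmic law.

As a statement about representation, the law can be beaten. With unbounded norms, dimension $2k$ suffices for every $L$ [2, 14, 16]. Yet experiments that optimize free embeddings with a softmax loss need a dimension that grows with the number of items [3, 17], and Wang et al. [16] argue that optimization is among the obstacles. We study this possibility under two conventions:

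1. As in [7], the weights are fixed and the input is free, so each token chooses its own query and key.
2. The input is found by local minimization of cross-entropy, with any amount of weight decay.

Our questions are: **Can local optimization be trapped in a dimension where the pattern is representable? Which dimension removes all traps?**

We show that **traps exist in every dimension up to a constant times $k\log L$, and that a larger constant times $k\log L$ removes them.** At the traps we construct, each query puts at most $L^{-4/5}$ of its attention on its targets. So a logarithmic law does hold, as the threshold for reliable local optimization. It exceeds the dimension sufficient for representation by a factor of order $\log L$.

Section 2 defines the loss. Section 3 states and proves the theorems, apart from two lemmas proved in the appendices. Related work and limitations follow.

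## 2 Prerequisites: self-attention module and training loss

The self-attention matrix $M$ of an input $X$ is the row-wise softmax of $Z=XW_{\mathcal Q}W_{\mathcal K}^\top X^\top$. Following the block construction of [7], we fix $W_{\mathcal Q}=[I_d\ \ 0]^\top$ and $W_{\mathcal K}=[0\ \ I_d]^\top$. For $X=[Q\ \ K]\in\mathbb R^{L\times 2d}$ this gives $Z=QK^\top$. Rows are written $Q_i,K_j$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms.

The target $A\in\mathbb R^{L\times L}$ is right stochastic. In the terminology of [7], it is *$k$-nonzero-bounded* if each row and column has at most $k$ nonzero entries. It is *$\gamma$-variation-bounded* if nonzero entries in the same row differ by a factor of at most $\gamma$. For $\lambda\ge0$, define
$$F_\lambda(X)=\sum_{i=1}^L \mathrm{KL}(A_i\,\|\,M_i)+\frac\lambda2\|X\|_F^2,\qquad \mathrm{err}(X)=\frac1{2L}\sum_{i,j}|A_{ij}-M_{ij}|.$$

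Put $R=A-M$. The point $X$ is critical exactly when
$$RK=\lambda Q,\qquad R^\top Q=\lambda K.\tag{1}$$
The second derivative of $F_\lambda$ in a direction $(\dot Q,\dot K)$ is
$$\mathcal H=\lambda\big(\|\dot Q\|_F^2+\|\dot K\|_F^2\big)-2\langle R,\dot Q\dot K^\top\rangle+\mathcal V,\qquad \mathcal V=\sum_i\operatorname{Var}_{j\sim M_i}\dot Z_{ij},\tag{2}$$
where $\dot Z=\dot QK^\top+Q\dot K^\top$. A critical point is *second-order critical* if $\mathcal H\ge0$ in all directions. Every local minimum is of this kind.

For comparison, we recall why $d=2k$ represents every $k$-nonzero-bounded matrix [2, 14, 16]. Take $K_j=(j,j^2,\dots,j^{2k})$. Up to an irrelevant constant, row $i$ of $Z$ can be any polynomial in $j$ of degree at most $2k$. Choose $p_i(j)-s\prod_{j':A_{ij'}>0}(j-j')^2$, where $p_i$ interpolates $\log A_{ij}$ on the support, and let $s\to\infty$. Thus $\inf F_0=0$ for all $d\ge2k$.

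## 3 Fitting sparse matrices by local optimization

### 3.1 The main result

**Theorem 1.** *Let $k\ge2^{16}$ and $L$ be powers of two, and let $d\ge1$ satisfy*
$$\log_2L\ \ge\ 2^{23}\,d/k+10(\log_2k)^2.\tag{3}$$
*There is a doubly stochastic, $k$-nonzero-bounded, $8$-variation-bounded matrix $A\in\mathbb R^{L\times L}$ with the following property. For every $\lambda\ge0$, the loss $F_\lambda$ in dimension $d$ has a local minimum at which*
$$\sum_{j:A_{ij}>0}M_{ij}\le L^{-4/5}\quad\text{for every row }i.$$

For $\lambda=0$ and $d\ge 2k$, this local minimum has loss at least $\frac45\log L$ per row, although the infimum is zero. The next theorem shows that the range of dimensions is optimal up to a constant.

**Theorem 2.** *Let $L\ge2$, and let $A$ be right stochastic and $k$-nonzero-bounded, with column sums at most $\alpha$. Let $0<\epsilon<1$, $\lambda=\epsilon/(2\sqrt k)$ and*
$$d\ge32\,\alpha\,\epsilon^{-2}k\log L.$$
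*Then every second-order critical point of $F_\lambda$ has $\mathrm{err}(X)\le\epsilon$.*

We may always take $\alpha\le k$, and $\alpha=1$ for doubly stochastic matrices. Since $F_\lambda$ is analytic and coercive for $\lambda>0$, Theorem 2 also covers gradient descent. With a small enough step, it converges to a second-order critical point from almost every initial point in a given ball [1, 6].

Let $d_{\rm train}(L,k,\epsilon)$ be the least $d$ such that every doubly stochastic $k$-nonzero-bounded $A$ admits some $\lambda\ge0$ for which all local minima have error at most $\epsilon$. The two theorems determine its order.

**Corollary 1.** *If $k\ge2^{16}$ and $L\ge k^{20\log_2k}$ are powers of two and $0<\epsilon\le1/2$, then*
$$2^{-24}\,k\log_2L\ <\ d_{\rm train}(L,k,\epsilon)\ \le\ \lceil32\,\epsilon^{-2}k\log L\rceil.$$

### 3.2 Proof of Theorem 1: the matrices $P_\tau$ and the idea of the construction

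We give each token binary attributes that weakly predict its targets. At the trap, all $d$ coordinates are spent on these attributes. Each attribute occupies up to $n$ coordinates, and moving away from this solution meets curvature of order $n^{-1/2}$. The gain from starting to memorize individual targets is limited by the spectral norm of the unexplained part of $A$, which we make $O(k^{-1/2})$. So $n$ can be a small multiple of $k$. There is room for order $\log L$ attributes, which gives $k\log L$ coordinates.

**Groups of attributes.** Put $n=2^{-15}k$ and $h=\log_2n\ge1$. Write
$$d=\sum_{t=1}^mn_th_t$$
using $\lfloor d/(nh)\rfloor$ pairs $(n_t,h_t)=(n,h)$, at most one pair $(n,h')$ with $1\le h'<h$, and pairs $(2^e,1)$ with $e<h$ for the binary digits of the remainder. Then $m\le d/(nh)+h+1$. Since $\frac1{16}\log_2k\le h\le\log_2k-1$, condition (3) gives
$$L\ge k^{10m}.\tag{4}$$

Let $G_t$ be the field with $n_t$ elements, or $\{0\}$ if $n_t=1$. Let $\mathcal I$ be an index set with $h_t$ elements for each group $t$, and write $t(r)$ for the group of $r\in\mathcal I$. For $u,u'\in G_{t(r)}$, define
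$$H_r(u,u')=(-1)^{\psi_r(uu')}.$$
Here the $\psi_r$ within a group are distinct coordinates in a fixed $\mathbb F_2$-basis of $G_t$. If $n_t=1$, put $H_r=1$. Within a group, the entrywise product of any nonempty set of the $H_r$ is a symmetric Hadamard matrix, because a nonempty sum of coordinates is a nonzero linear form.

**Tokens.** Identify the $L$ tokens with triples $(x,a,\ell)$. Here $x\in\{\pm1\}^{\mathcal I}$, the *address* $a$ lies in $\prod_tG_t$, and the *label* $\ell$ ranges over a set of size $L/\prod_t(n_t2^{h_t})$. Put $\omega=(a,\ell)$. We write a row as $(x,\omega)$ and a column as $(y,\omega')$. We abbreviate $H_r(a_{t(r)},a'_{t(r)})$ to $H_r(a,a')$. For $S\subseteq\mathcal I$, the symbols $x^S,\tau^S,H^S$ denote products over $r\in S$.

For $\tau\in[0,1)^{\mathcal I}$, define the symmetric doubly stochastic matrix
$$P_\tau\big((x,\omega),(y,\omega')\big)=\frac1L\prod_{r\in\mathcal I}\big(1+\tau_rx_ry_rH_r(a,a')\big).$$
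It acts on functions of a token by
$$P_\tau\big(x^Sf(\omega)\big)=\tau^Sx^S\,\mathbb E_{\omega'}\big[H^S(a,a')f(\omega')\big].\tag{5}$$
The operator $f\mapsto\mathbb E_{\omega'}[H^Sf]$ is a tensor product of averaging operators and Hadamard matrices divided by their order. Its norm is therefore at most $n_{t(r)}^{-1/2}$ for each $r\in S$.

**The input.** Index the $d$ coordinates by pairs $(r,u)$ with $r\in\mathcal I$ and $u\in G_t$, where $t=t(r)$. Put $b_r=n_t^{-1/2}\operatorname{artanh}\tau_r$. Define $X_\tau=[Q\ \ K]$ by its columns:
$$Q^{(r,u)}=\sqrt{b_r}\;x_rH_r(a_t,u),\qquad K^{(r,u)}=\sqrt{b_rn_t}\;x_r\mathbf 1[a_t=u].$$
Then $Z=\sum_r\operatorname{artanh}(\tau_r)\,x_ry_rH_r(a,a')$, so the attention matrix of $X_\tau$ is $P_\tau$. The matrices $Q^\top Q$ and $K^\top K$ are equal and diagonal, with entries $Lb_r$. By (5), for any $\tau'$,
$$P_{\tau'}K^{(r,u)}=\tau'_rn_t^{-1/2}Q^{(r,u)},\qquad P_{\tau'}Q^{(r,u)}=\tau'_rn_t^{-1/2}K^{(r,u)}.\tag{6}$$

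### 3.3 Proof of Theorem 1: the sparse target and local minimality

Split $\mathbb R^L$ into three orthogonal subspaces:

- $\mathcal E_0$ is spanned by the functions $f(a_t)$ of a single address coordinate.
- $\mathcal E_1$ is spanned by the functions $x_rf(a_{t(r)})$.
- $\mathcal E_2$ is the orthogonal complement of $\mathcal E_0\oplus\mathcal E_1$.

Write $\dot Q=\dot Q_0+\dot Q_1+\dot Q_2$ for the corresponding splitting of the columns of $\dot Q$, and likewise for $\dot K$. Let $P_*$ be the matrix $P_\tau$ with all $\tau_r=1/4$.

**Lemma 1.** *There is a doubly stochastic, $k$-nonzero-bounded, $8$-variation-bounded matrix $A$ such that both $A$ and $A^\top$ agree with $P_*$ on $\mathcal E_0\oplus\mathcal E_1$, and*
$$\|A-P_*\|\le\frac1{12\sqrt n}.$$

**Lemma 2.** *Let $\tau\in[0,1/4]^{\mathcal I}$ and $b=\min_rb_r$. At $X_\tau$, the variance term in (2) satisfies*
$$\mathcal V\ge\tfrac25\,b\,\big(\|\dot Q_2\|_F^2+\|\dot K_2\|_F^2\big).$$

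The proofs are in Appendices A and B. Take $A$ from Lemma 1, which does not depend on $\lambda$. Given $\lambda$, set
$$\tau_r=\max\big(0,\ \tfrac14-\lambda\sqrt{n_{t(r)}}\big),\qquad X=X_\tau.$$

**The attention is misplaced.** By (4), $2^{|\mathcal I|}\le k^m\le L^{1/10}$. Every entry of $M=P_\tau$ is thus at most $L^{-9/10}$. Since $k\le L^{1/10}$, any $k$ entries sum to at most $L^{-4/5}$.

**The point is critical.** Lemma 1 and (6) give (1) for every column with $\tau_r>0$. The other columns of $Q$ and $K$ vanish.

**The residual is small.** By Lemma 1 and (5), both $R$ and $R^\top$ vanish on $\mathcal E_0$ and preserve $\mathcal E_1$. Hence they preserve $\mathcal E_2$. On $\mathcal E_1$ the norm of $R$ is at most $\max_r(\frac14-\tau_r)n_{t(r)}^{-1/2}\le\lambda$.

Both $P_*$ and $P_\tau$ vanish on functions $x^Sf\in\mathcal E_2$ with $|S|\le1$. For $|S|=s\ge2$, telescoping gives
$$0\le4^{-s}-\tau^S\le4^{1-s}\lambda\sum_{r\in S}\sqrt{n_{t(r)}}.$$
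So $P_*-P_\tau$ has norm at most $s4^{1-s}\lambda\le\lambda/2$ on the functions $x^Sf$. Consequently,
$$\|R|_{\mathcal E_2}\|\le\frac\lambda2+\frac1{12\sqrt n}.\tag{7}$$

**Case $\lambda\ge1/(4\sqrt n)$.** Here (7) gives $\|R\|\le\lambda$. The cross-entropy is convex in $Z$ with gradient $-R$, and (1) gives $\langle R,Z\rangle=\frac\lambda2\|X\|_F^2$. For every $X'=[Q'\ \ K']$ it follows that
$$F_\lambda(X')-F_\lambda(X)\ge\tfrac\lambda2\|X'\|_F^2-\langle R,Q'K'^\top\rangle\ge0.$$
Thus $X$ is a global minimum.

**Case $0\le\lambda<1/(4\sqrt n)$.** Now $b\ge1/(4\sqrt n)-\lambda>0$, and the columns of $Q$ and of $K$ each form a basis of $\mathcal E_1$. Write $\dot Q_1=QB$ and $\dot K_1=KB'$. Using (1), (2), (7) and $Q^\top Q=K^\top K$, we get
$$\mathcal H\ge\lambda\Big(\|\dot Q_0\|_F^2+\|\dot K_0\|_F^2+\|Q(B-B')\|_F^2\Big)+\Big(\frac\lambda2-\frac1{12\sqrt n}\Big)\Big(\|\dot Q_2\|_F^2+\|\dot K_2\|_F^2\Big)+\mathcal V.\tag{8}$$
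Lemma 2 then gives $\mathcal H\ge0$, because
$$\frac\lambda2-\frac1{12\sqrt n}+\frac25b\ \ge\ \frac1{10\sqrt n}-\frac1{12\sqrt n}\ >\ 0.$$

Suppose $\mathcal H=0$. Then $\dot Q_2=\dot K_2=0$, and (8) forces $\mathcal V=0$. Therefore every row of
$$\dot Z=\dot Q_0K^\top+Q(B+B'^\top)K^\top+Q\dot K_0^\top$$
is constant. The three terms lie in $\mathcal E_0\otimes\mathcal E_1$, $\mathcal E_1\otimes\mathcal E_1$ and $\mathcal E_1\otimes\mathcal E_0$, and $\mathbf 1\in\mathcal E_0$. Hence $\dot Q_0=0$, $B'=-B^\top$ and $\dot K_0=\mathbf 1v^\top$ for some $v$. If $\lambda>0$, then (8) also gives $v=0$ and $B=B'$, so $B$ is antisymmetric.

Every null direction is thus tangent to the orbit of $X$ under a symmetry group of $F_\lambda$. For $\lambda=0$ this group consists of the maps $(Q,K)\mapsto(QG,\,KG^{-\top}+\mathbf 1v^\top)$ with $G$ invertible. For $\lambda>0$ we restrict to orthogonal $G$ and $v=0$.

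Take an affine slice through $X$ complementary to the tangent space of the orbit. The Hessian is positive definite on it, so $X$ is a local minimum within the slice. By the submersion theorem, every point near $X$ is the image under a symmetry of a point of the slice near $X$. So $X$ is a local minimum of $F_\lambda$. ∎

**Spectral initialization leads to the trap.** Suppose $nh$ divides $d$, so all $n_t=n$. The matrix $A-\mathbf 1\mathbf 1^\top/L$ vanishes on $\mathcal E_0$ and has all singular values equal to $1/(4\sqrt n)$ on $\mathcal E_1$. On $\mathcal E_2$ its norm is at most $(\frac1{16}+\frac1{12})/\sqrt n$, which is smaller. Initialize $Q,K$ with its top $d$ left and right singular vectors, at any common positive scale. Up to a rotation, this is $X_\tau$ with all $\tau_r$ equal to some $\theta\in(0,1)$. By (6), gradient flow stays on this ray, with velocity $\big((\frac14-\theta)/\sqrt n-\lambda\big)X$. It therefore converges to the local minimum above.

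### 3.4 Proof of Theorem 2

Let $X$ be second-order critical. Put $\rho^2=\log L/\lambda$ and $\kappa=2\alpha\rho^2/\lambda$. The hypothesis says $d\ge4\kappa$. Note that $\lambda\le1\le\alpha$.

**Norm bounds.** The rows of $R$ sum to zero, so (1) gives
$$\lambda|Q_i|^2=\sum_jR_{ij}Z_{ij}=\sum_j(A_{ij}-M_{ij})\log M_{ij}\le\log L.$$
Thus $|Q_i|\le\rho$. Equation (1) also gives $\|K\|_F^2=\|Q\|_F^2\le L\rho^2$ and $\sum_jK_j=0$.

Each row of $Z$ therefore has mean zero. Jensen's inequality gives $M_{ij}\le e^{Z_{ij}}/L$, and so $-M_{ij}Z_{ij}\le1/(eL)$. It follows that
$$\lambda|K_j|^2=\sum_iR_{ij}Z_{ij}\le\alpha\rho|K_j|+1/e.$$
Since $1/e\le\lambda\rho^2$, we obtain $|K_j|\le\alpha\rho/\lambda+\rho\le\kappa/\rho$.

**Averaging the Hessian.** Following the idea of [11, 12], we apply $\mathcal H\ge0$ to the directions $(ue_l^\top,ve_l^\top)$ and average over $l=1,\dots,d$. Bounding each variance by a second moment gives, for all $u,v\in\mathbb R^L$,
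$$2u^\top Rv\le\sum_i\mu_iu_i^2+\sum_j\nu_jv_j^2,\tag{9}$$
where
$$\mu_i=\lambda+\frac2d\sum_jM_{ij}|K_j|^2,\qquad\nu_j=\lambda+\frac2d\sum_iM_{ij}|Q_i|^2.$$

**Attention to long keys.** Let $v_j=|K_j|^2$ and $\Sigma=\mathbf 1^\top Mv$. Then $\sum_i\mu_i=\lambda L+2\Sigma/d$. The norm bounds give
$$\sum_j\nu_jv_j^2\le\frac{\kappa^2}{\rho^2}\sum_j\nu_jv_j\le\kappa^2\Big(\lambda L+\frac{2\Sigma}d\Big).$$
Applying (9) to the vectors $-\sqrt\kappa\,\mathbf 1$ and $v/\sqrt\kappa$ yields
$$\Sigma=\mathbf 1^\top Av-\mathbf 1^\top Rv\le\alpha L\rho^2+\kappa\Big(\lambda L+\frac{2\Sigma}d\Big)\le3\alpha L\rho^2+\frac\Sigma2.$$
Hence $\Sigma\le6\alpha L\rho^2$ and $\sum_i\mu_i\le\frac52\lambda L$. Also $\sum_j\nu_j\le\lambda L+2L\rho^2/d\le\frac54\lambda L$.

**The error.** Let $J_i=\{j:R_{ij}>0\}$, a subset of the support of $A_i$. Apply (9) to $k^{1/4}e_i$ and $k^{-1/4}\mathbf 1_{J_i}$, and sum over $i$. Each $j$ lies in at most $k$ of the sets $J_i$, so
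$$\mathrm{err}(X)=\frac1L\sum_i\sum_{j\in J_i}R_{ij}\le\frac{\sqrt k}{2L}\Big(\sum_i\mu_i+\sum_j\nu_j\Big)\le2\sqrt k\,\lambda=\epsilon.\qquad∎$$

### 3.5 Entrywise guarantees and causal self-attention

Theorem 2 bounds an average over rows, whereas [7] controls every ratio of entries in a row. This guarantee also holds at all second-order critical points if we fit the unnormalized matrix instead.

Let $\Omega$ be the set of all pairs $(i,j)$, or the set $\{j\le i\}$ in the causal case. Put $\mathcal M_{ij}=L^{-2}e^{Z_{ij}}$ on $\Omega$ and $\mathcal M_{ij}=0$ elsewhere. The attention matrix $M$ is $\mathcal M$ with normalized rows. Define
$$\widetilde F_\lambda(X)=\sum_{(i,j)\in\Omega}(\mathcal M_{ij}-A_{ij}Z_{ij})+\frac\lambda2\|X\|_F^2.$$

**Theorem 3.** *Let $L\ge3$. Let $A$ be right stochastic, supported on $\Omega$, $k$-nonzero-bounded and $\gamma$-variation-bounded, with column sums at most $\alpha$. Let $0<\epsilon<1$, $\lambda=\epsilon/(8k\gamma)$ and $d\ge18\alpha\lambda^{-2}\log L$. At every second-order critical point of $\widetilde F_\lambda$, whenever $A_{ij'}>0$:*

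1. *if $A_{ij}=0$, then $M_{ij}/M_{ij'}<\epsilon$;*
2. *if $A_{ij}>0$, then $M_{ij}/M_{ij'}$ is within a factor $e^\epsilon$ of $A_{ij}/A_{ij'}$.*

*Proof.* Equations (1) and (9) hold with $\mathcal M$ in place of $M$. On $\Omega$, the inequalities $A_{ij}\log\mathcal M_{ij}\le\mathcal M_{ij}$ and $z-z\log z\le1$, with $z=L\mathcal M_{ij}$, give
$$(A_{ij}-\mathcal M_{ij})Z_{ij}\le(2A_{ij}-\mathcal M_{ij})\log L+1/L.$$
Summing over a row or a column, we find
$$\lambda|Q_i|^2+\log L\sum_j\mathcal M_{ij}\le3\log L,\qquad\lambda|K_j|^2+\log L\sum_i\mathcal M_{ij}\le3\alpha\log L.$$
So all $\mu_i$ and $\nu_j$ are at most $\lambda+18\alpha\log L/(\lambda d)\le2\lambda$. By (9), $\|A-\mathcal M\|\le\epsilon/(4k\gamma)$, and the same bound holds for each entry. The nonzero entries of $A$ are at least $1/(k\gamma)$. Both claims follow, since $\frac{\epsilon/4}{1-\epsilon/4}<\epsilon$ and $\frac{1+\epsilon/4}{1-\epsilon/4}<e^\epsilon$. ∎

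## 4 Related work

**Dimension and expressive power.** Our setting comes from [7]. Sanford, Hsu and Telgarsky [14] represent sparse averages in dimension $O(k\log L)$ with bounded precision and $O(k)$ with unbounded precision. The polynomial construction goes back to Alon, Frankl and Rödl [2]. Bangachev et al. [3] show that $\Theta(k\log(L/k))$ is the dimension needed to retrieve all $k$-subsets with margin of optimal order. Their lower bound is a packing argument, which weakens as norms are allowed to grow. Theorem 1 needs no restriction on norms and applies where the target is representable to any accuracy.

**Landscapes of factorized losses.** The loss $F_\lambda$ is an unconstrained features model. For balanced one-hot targets, Zhu et al. [20] rule out spurious local minima when $d$ exceeds the number of classes. Zhao et al. [19] study sparse soft targets with $d$ at least the vocabulary size. In our setting, both conditions require $d\ge L$. The guarantees of [10, 18] at smaller rank assume strong or restricted strong convexity and a low-rank solution. Montanari [12] and Mei et al. [11] show that local optima of linear objectives over unit vectors are nearly optimal. Inequality (9) adapts their averaging argument, and the rest of Section 3.4 controls the extra curvature of the softmax. Spurious local minima for Max-Cut factorizations are constructed in [13]. We know of no earlier construction for sparse softmax targets that matches a landscape guarantee.

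**Interlacing polynomials.** Appendix A builds on two theorems of Marcus, Spielman and Srivastava [8, 9]. Its use of exterior powers follows Hall, Puder and Sawin [5]. We combine these tools to round arbitrary overlapping blocks to matchings, so that exact linear constraints and a spectral bound hold together.

## 5 Limitations and negative societal impacts

Theorem 1 concerns worst-case targets. Its constants are too large to predict behavior at practical sizes, and we report no experiments. It exhibits traps, and for suitable $d$ it shows that spectral initialization reaches them. It does not show that random initialization does. The bounds match for fixed $\epsilon$ and bounded column sums, and we have not determined the optimal dependence on $\epsilon$ or $\alpha$. As in [7], inputs are free, whereas a network must compute them from data. We foresee no direct societal harm from these results.

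## 6 Conclusion

A self-attention matrix can represent a $k$-sparse pattern in dimension $2k$, independently of the sequence length. Ensuring that every local minimum of cross-entropy approximates a doubly stochastic pattern takes dimension $\Theta(k\log L)$, however weight decay is tuned. Whether randomly initialized gradient descent also needs the logarithm remains open.

## Appendix A. Spectral rounding of overlapping blocks and proof of Lemma 1

### A.1 Rounding blocks to matchings

**Theorem 4.** *Let $(\mathcal R_\beta,\mathcal C_\beta)$ be a finite family of pairs of subsets of $\{1,\dots,L\}$, all of size $N\ge2$. Suppose each index lies in at most $k$ of the $\mathcal R_\beta$ and at most $k$ of the $\mathcal C_\beta$. Then there are perfect matchings between $\mathcal R_\beta$ and $\mathcal C_\beta$ whose $L\times L$ zero-one matrices $\Pi_\beta$ satisfy*
$$\Big\|\sum_\beta\Big(\Pi_\beta-\tfrac1N\mathbf 1_{\mathcal R_\beta}\mathbf 1_{\mathcal C_\beta}^\top\Big)\Big\|\le2\sqrt{2k}+2.$$

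The bound does not depend on $L$, which is essential for Theorem 1. We use three known facts.

- **(F1)** [9, Theorems 3.3–3.4 and Lemma 3.5]. Let $B_1,B_2$ be symmetric. Let $P$ be a direct sum of independent uniform permutation matrices and an identity matrix. Then $\mathbb E\det(zI-B_1-PB_2P^\top)$ is real-rooted. For some outcome of $P$, the largest eigenvalue of $B_1+PB_2P^\top$ is at most the largest root of this polynomial.
- **(F2)** [8, Theorems 4.1 and 5.1]. Let $w_l$ be independent, finitely supported random vectors with $\sum_l\mathbb Ew_lw_l^\top=I$ and $\mathbb E|w_l|^2\le\delta$. Then $\mathbb E\det(zI-\sum_lw_lw_l^\top)>0$ for $z>(1+\sqrt\delta)^2$.
- **(F3)** [4, Proposition 3.12 and Exercise 4.6]. The exterior powers of degrees $0,\dots,N-1$ of the standard representation of the symmetric group $S_N$ are irreducible over $\mathbb C$ and pairwise non-isomorphic.

*Proof.* Let the columns of $C\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Form $U_\beta\in\mathbb R^{L\times(N-1)}$ by placing the rows of $C$ in the positions $\mathcal R_\beta$, with zeros elsewhere. Form $V_\beta$ in the same way from $\mathcal C_\beta$. Describe the matchings by independent uniform $N\times N$ permutation matrices $\pi_\beta$, and put $O_\beta=C^\top\pi_\beta C$. The matrix to be bounded is
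$$Y=\sum_\beta U_\beta O_\beta V_\beta^\top.$$
The matrices $D_1=kI-\sum U_\beta U_\beta^\top$ and $D_2=kI-\sum V_\beta V_\beta^\top$ are positive semidefinite. Define $p(z)=\mathbb E\det(z^2I-YY^\top)$.

*Step 1: some outcome is bounded by the largest root of $p$.* Concatenate blocks horizontally to form
$$\hat U=\big[(U_\beta C^\top)_\beta\ \ D_1^{1/2}\ \ 0\big],\qquad\hat V=\big[(V_\beta C^\top)_\beta\ \ 0\ \ D_2^{1/2}\big],$$
and let $P=\bigoplus_\beta\pi_\beta\oplus I_{2L}$. The matrix $\Gamma$ obtained by stacking $\hat U$ above $\hat VP^\top$ satisfies
$$\Gamma\Gamma^\top=\begin{bmatrix}kI&Y\\Y^\top&kI\end{bmatrix},\qquad\Gamma^\top\Gamma=\hat U^\top\hat U+P\hat V^\top\hat VP^\top.$$
So $\Gamma^\top\Gamma$ has largest eigenvalue $k+\|Y\|$, and its expected characteristic polynomial is $p(z-k)$ times a power of $z$. By (F1), the even polynomial $p$ is real-rooted, and some outcome has $\|Y\|$ at most its largest root.

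*Step 2: inserting signs does not change $p$.* Up to sign, each coefficient of $\det(z^2I-YY^\top)$ is a sum of squared minors of $Y$. Fix all blocks but one. By the Laplace and Cauchy–Binet formulas, each minor of $Y$ is a linear combination of the minors of $O_\beta$, including the empty minor $1$. These are the matrix entries of the representations in (F3). By Schur orthogonality, the product of two distinct ones has mean zero. Changing the signs of columns of $O_\beta$ only changes the signs of its minors, so it leaves $p$ unchanged. We may therefore multiply all columns of all $O_\beta$ by independent uniform signs $\varepsilon_l$.

*Step 3: bounding the root.* Condition on the permutations. With the signs inserted, $Y=\sum_l\varepsilon_lu_lv_l^\top$, where $u_l$ and $v_l$ are the columns of the matrices $U_\beta O_\beta$ and $V_\beta$. These are unit vectors. Put $w_l=(u_l,\varepsilon_lv_l)/\sqrt k$. Add deterministic vectors of squared norm at most $2/k$ whose outer products sum to $(D_1\oplus D_2)/k$. The sum of all the outer products is
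$$I+\frac1k\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},$$
which has mean $I$. By (F2) with $\delta=2/k$, we have $\mathbb E_\varepsilon\det(z^2I-YY^\top)>0$ for $z>2\sqrt{2k}+2$. Averaging over the permutations gives $p(z)>0$ in that range. ∎

### A.2 Proof of Lemma 1

**Labels and lines.** Let $q=k/8$. Choose disjoint sets $\Delta,\Delta'\subset\mathbb F_q\setminus\{0\}$ of size $q/4$. For $c,\delta\in\mathbb F_q^{4m}$, consider the line
$$\{(\sigma,c+\sigma\delta):\sigma\in\mathbb F_q\}\subset\mathbb F_q\times\mathbb F_q^{4m}.$$
Call it a *row line* if $\delta\in\Delta^{4m}$, and a *column line* if $\delta\in\Delta'^{4m}$. The number of lines of each kind is a power of two not exceeding $k^{8m}$. By (4), it divides the number of labels. Assign one line of each kind to each label, using all lines equally often.

**Maps between sites.** Call $\xi=(x,a)$ the *site* of a token. Split $v\in\mathbb F_q^{4m}$ into $m$ groups of four coordinates. Map the first coordinate of group $t$ to $u_t(v)\in G_t$. Map the other three to $(e_r(v))_{t(r)=t}\in\mathbb Z_8^{h_t}$. Choose both maps with fibers of equal size, which is possible because $n_t$ and $2^{h_t}$ divide $q$.

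Fix $\chi:\mathbb Z_8\to\{\pm1\}$ with mean $1/4$. For $o\in\mathbb Z_8$, define a bijection of sites $\Phi_{v,o}(x,a)=(y,a')$ by
$$a'=a+u(v),\qquad y_r=x_rH_r(a,a')\,\chi(e_r(v)+o).$$

**Blocks.** There is one block for each site $\xi$, point $(\sigma,v)$ and $o\in\mathbb Z_8$. Its rows are the tokens at site $\xi$ whose row line contains the point. Its columns are the tokens at site $\Phi_{v,o}(\xi)$ whose column line contains the point. All these sets have the same size $N\ge2$. Each row and each column belongs to exactly $8q=k$ blocks.

Apply Theorem 4 and set $A=\frac1k\sum_\beta\Pi_\beta$. This matrix is doubly stochastic and $k$-nonzero-bounded. A row line and a column line meet in at most one point, so a row and a column share at most eight blocks. Hence $A$ is $8$-variation-bounded.

**Exact agreement.** Counted with multiplicity, the targets of a row have sites $\Phi_{v,o}(\xi)$, where $(\sigma,v)$ runs over its line and $o$ over $\mathbb Z_8$. All coordinates of $\delta$ are nonzero, so each $a'_t$ is uniformly distributed along the line. For fixed $v$, the average of $y_r$ over $o$ is $\frac14x_rH_r(a,a')$. Comparison with (5) shows that $A=P_*$ on $\mathcal E_0\oplus\mathcal E_1$. The same argument with $\Phi_{v,o}^{-1}$ applies to $A^\top$.

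**Spectral bound.** In this step, norms of functions refer to uniform probability measures. Let $E$ send a function on labels to the function on points obtained by averaging over the labels whose row line contains the point. Then $EE^*$ is the random walk that adds $\sigma(1,\delta)$ to a point, with $\sigma\in\mathbb F_q$ and $\delta\in\Delta^{4m}$ uniform. At the additive character with frequency $\phi\ne0$, its eigenvalue is
$$\Pr[\phi\cdot(1,\delta)=0]\le4/q.$$
So $E$ has norm at most $2/\sqrt q$ on functions of mean zero. The same holds for the analogous operator $E'$ on column lines.

Let $\bar A=\frac1{kN}\sum_\beta\mathbf 1_{\mathcal R_\beta}\mathbf 1_{\mathcal C_\beta}^\top$. Applying $E$ and $E'$ separately at each site, we have
$$\tfrac1Lf^\top\bar Ag=\mathbb E_{\xi,\sigma,v,o}\big[(Ef)(\xi,\sigma,v)\,(E'g)(\Phi_{v,o}(\xi),\sigma,v)\big].$$
Replacing $f$ and $g$ by their averages over labels changes this by at most $4q^{-1/2}\|f\|_2\|g\|_2$. After the replacement it equals $\frac1Lf^\top P_*g$. Indeed, for uniform $v$ the shift $u(v)$ is uniform, and the signs $\chi(e_r(v)+o)$ have mean $1/4$ and are independent of it and of each other. Together with Theorem 4, this gives
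$$\|A-P_*\|\le\frac4{\sqrt q}+\frac{2\sqrt{2k}+2}k\le\frac{15}{\sqrt k}\le\frac1{12\sqrt n}.\qquad∎$$

## Appendix B. Polynomials in correlated signs and proof of Lemma 2

### B.1 A second-moment bound

**Lemma 3.** *Let $(x_r,y_r)$, $r\in\mathcal I$, be independent pairs of signs with uniform marginals and correlations $c_r\in[-1/4,1/4]$. Let $W=\sum w_{S,T}x^Sy^T$, where the sum runs over $\min(|S|,|T|)\le1$. Define*
$$\varphi_r=w_{\{r\},\emptyset}+\sum_{s\ne r}c_sw_{\{r,s\},\{s\}},\qquad\varphi'_r=w_{\emptyset,\{r\}}+\sum_{s\ne r}c_sw_{\{s\},\{r,s\}}.$$
*Then*
$$\mathbb EW^2\ge\frac25\Big(\sum_{S,T\ne\emptyset}w_{S,T}^2+\sum_r\big(\varphi_r^2+\varphi_r'^2\big)\Big).$$

*Proof.* Substitute $x_sy_s=\zeta_s+c_s$ wherever both variables occur. This leaves unchanged the coefficients of the mixed monomials, namely those with $S,T\ne\emptyset$. The coefficients of $x_r$ and $y_r$ become $\varphi_r$ and $\varphi'_r$.

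Group the new monomials by the set $J$ of indices they involve and by the position of their factor $\zeta$, if any. The variables $x_s,y_s$ have mean zero, and $\zeta_s$ is orthogonal to $1,x_s,y_s$. So different groups are orthogonal, and we can bound each separately.

A group containing $\zeta_s$ has at most two monomials, $\zeta_sx^{J\setminus s}$ and $\zeta_sy^{J\setminus s}$. The least eigenvalue of its Gram matrix is at least $\frac{15}{16}\cdot\frac34>\frac25$.

For a group without $\zeta$ and with $|J|\le3$, the Gram matrix is a principal submatrix of $\bigotimes_{r\in J}\left[\begin{smallmatrix}1&c_r\\c_r&1\end{smallmatrix}\right]$. Its least eigenvalue is at least $(3/4)^3>\frac25$.

A group without $\zeta$ and with $|J|\ge4$ sums to $W_1+W_2$, where for some scalars $\theta,\theta'$,
$$W_1=\theta x^J+\sum_{r\in J}w_{J\setminus r,\{r\}}(y_r-c_rx_r)x^{J\setminus r},\qquad W_2=\theta'y^J+\sum_{r\in J}w_{\{r\},J\setminus r}(x_r-c_ry_r)y^{J\setminus r}.$$
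Each of $W_1,W_2$ is a sum of $|J|+1$ orthogonal terms. A term of $W_1$ and a term of $W_2$ pair $x_r$ with $y_r$ in at least $|J|-2$ coordinates, so their correlation is at most $4^{2-|J|}$ in absolute value. Since $(|J|+1)4^{2-|J|}\le\frac5{16}$, we get
$$\mathbb E(W_1+W_2)^2\ge\tfrac{11}{16}\big(\mathbb EW_1^2+\mathbb EW_2^2\big).$$
This is at least $\frac{11}{16}\cdot\frac{15}{16}>\frac25$ times the sum of the squared mixed coefficients in the group. ∎

### B.2 Proof of Lemma 2

Draw a uniform row $(x,\omega)$, and then a column $(y,\omega')$ from that row of $P_\tau$. The variables $\omega,\omega'$ are independent and uniform. Given them, the pairs $(x_r,y_r)$ satisfy the assumptions of Lemma 3 with $c_r=\tau_rH_r(a,a')$.

We have $\mathcal V/L=\mathbb EW^2$, where $W=\dot Z-g(x,\omega)$ and $g$ is the conditional mean of $\dot Z$ given the row. By the form of $Q$ and $K$,
$$\dot QK^\top=\sum_{S,r}U_{S,r}(\omega,a'_{t(r)})\,x^Sy_r,\qquad Q\dot K^\top=\sum_{s,T}V_{s,T}(a_{t(s)},\omega')\,x_sy^T$$
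for some coefficient functions $U,V$. Let $U^\circ,V^\circ$ be the corresponding coefficients of $\dot Q_2K^\top$ and $Q\dot K_2^\top$. By the definition of $\mathcal E_2$:

- If $|S|\ge2$, then $U^\circ_{S,r}=U_{S,r}$.
- If $S=\{s\}$, then $U^\circ_{S,r}=U_{S,r}-\mathbb E[U_{S,r}\mid a_{t(s)},\omega']$.
- If $S=\emptyset$, then $U^\circ_{S,r}$ is the component of $U_{S,r}$ orthogonal to $\mathcal E_0$, as a function of $\omega$.

The description of $V^\circ$ is symmetric. We apply Lemma 3 conditionally on $(\omega,\omega')$ and average its terms.

The mixed coefficients with $|S|\ge2$ or $|T|\ge2$ are exactly $U^\circ_{S,r}$ and $V^\circ_{s,T}$.

The coefficient of $x_sy_r$ is the sum of $U^\circ_{\{s\},r}$, $V^\circ_{s,\{r\}}$ and a function of $(a_{t(s)},a'_{t(r)})$. The first summand is orthogonal to all functions of $(a_{t(s)},\omega')$, and the second to all functions of $(\omega,a'_{t(r)})$. The three summands are therefore mutually orthogonal.

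The difference $\varphi'_r-U_{\emptyset,r}$ equals $\sum_{s\ne r}c_sV_{s,\{r,s\}}$. For fixed $\omega'$, each summand depends on just one coordinate of $a$, so the sum lies in $\mathcal E_0$. Hence $\mathbb E\varphi_r'^2\ge\mathbb E(U^\circ_{\emptyset,r})^2$. In the same way, $\mathbb E\varphi_r^2\ge\mathbb E(V^\circ_{r,\emptyset})^2$. In this second bound, the extra contribution of $g$ is constant in $\omega'$, so it also lies in $\mathcal E_0$.

Adding these estimates and using Parseval's identity for uniform $x,y$, we obtain
$$\frac{\mathcal V}L\ge\frac25\Big(\sum_{S,r}\mathbb E(U^\circ_{S,r})^2+\sum_{s,T}\mathbb E(V^\circ_{s,T})^2\Big)=\frac2{5L^2}\Big(\|\dot Q_2K^\top\|_F^2+\|Q\dot K_2^\top\|_F^2\Big).$$
The lemma follows from $Q^\top Q=K^\top K\succeq LbI$. ∎
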